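# Virtual Weights Give the Optimal Noise Trade-off for Efficiently Learning Boxes, under a Random CSP Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Warmuth learn axis-parallel boxes in $\{1,\ldots,n\}^d$ by running Winnow on virtual variables. We determine how far the noise tolerance of this method can be improved by any polynomial-time algorithm. Our lower bounds assume that polynomial-size circuits cannot refute random constraint satisfaction problems, over constant-size alphabets, whose predicates support limited independence. They hold for infinitely many $d$ and all $n$ between a constant and $2^d$.

Let $K=2d\ln n$ and let $z$ be the number of attribute errors. For every continuous strictly monotone loss and every $\eta>0$ we find the optimal constant $c$ in a loss bound $c(K+\eta z)$. Multiplicative updates of virtual weights come arbitrarily close to it. When $z\le Z$ and $Z/K$ is a large constant, the factor $2\sqrt2$ in Winnow's mistake bound $2z+(2\sqrt2+o(1))\sqrt{ZK}$ is optimal, although unrestricted algorithms achieve $2$. For the square loss the optimal efficient bound is $z+(\sqrt2+o(1))\sqrt{ZK}$, although unrestricted algorithms achieve $z+K/2$. Under the same assumption, efficiency costs an unbounded factor for the entropic loss and for classification errors.

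## 1 Introduction

We give a technique for proving sharp lower bounds on the loss of efficient on-line learning algorithms. In each trial such an algorithm sees an instance, predicts, and is then told the binary label. Its total loss is compared with the amount of noise in the sequence, measured against a target concept. Our concept class is $\mathrm{BOX}_n^d$, the axis-parallel boxes in $\{1,\ldots,n\}^d$. It has at most $e^K$ members, where throughout
$$K=2d\ln n .$$

Maass and Warmuth [MW95] write the complement of a box as a disjunction of $2d$ out of $2dn$ virtual variables, and they simulate Littlestone's Winnow [Lit88, Lit91] on these variables. On a sequence with $z$ attribute errors their algorithm makes $O(K+z)$ mistakes. They point out that the tuning of Auer and Warmuth [AW98] gives $2z+(2\sqrt2+o(1))\sqrt{ZK}$ mistakes when a bound $Z\ge z$ is known, and that the coefficient of $z$ is then optimal. They close by proposing that their method be applied to other multiplicative algorithms, among them Vovk's [Vov90].

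Better bounds are possible if one keeps a separate weight for every box and ignores computation time. Information-theoretic arguments therefore cannot show that Winnow's bounds are the best possible. We show this for efficient algorithms, under a hypothesis on random constraint satisfaction problems (CSPs) stated in Section 2.

The table lists the main consequences. In it $Z=AK$ for a large constant $A$, factors $1+o(1)$ for $A\to\infty$ are omitted from the square-root and logarithmic terms, and $q$ is the number of classification errors.

| Setting | Efficient algorithms | Achievable without time limit |
|---|---|---|
| Mistakes, deterministic, $z\le Z$ | $2z+2\sqrt2\sqrt{ZK}$ | $2z+2\sqrt{ZK}$ |
| Expected mistakes, $z\le Z$ | $z+2\sqrt{ZK}$ | $z+\sqrt{ZK}$ |
| Square loss, $z\le Z$ | $z+\sqrt2\sqrt{ZK}$ | $z+K/2$ |
| Entropic loss, no noise, at most $AK$ trials | $K\ln A$ | $K$ |
| Mistakes, classification errors | not $O(q+K)$ | $O(q+K)$ |

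The first four entries of the middle column are achieved unconditionally and are optimal under the hypothesis. The last entry is a lower bound under the hypothesis. All lower bounds hold for infinitely many $d$ and all $n$ between a constant and $2^d$. They place no restriction on how an algorithm represents its knowledge.

Behind the first three rows is a single formula. For every loss function considered in Section 2 and every $\eta>0$, it gives the infimum of the constants $c$ for which an efficient algorithm has loss at most $c(K+\eta z)$ (Theorems 1 and 3). Vovk [Vov98] determined the corresponding curve for prediction with expert advice, where computation is free.

The lower bounds exploit a piece of information that Winnow discards. If several variables are on and the disjunction is true, then a relevant variable is among them. Winnow raises their individual weights but forgets the dependence that this creates. We build sequences in which the dependence is encoded in a CSP. When the CSP is random, the algorithm has nothing to go on except individual weights. When the CSP is nearly satisfiable, a good assignment selects relevant variables that cover the positive examples with almost no overlap, and so there are few attribute errors. An algorithm that improves on Winnow would therefore certify that a random CSP is far from satisfiable.

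**Other hardness results:** Turning a learner into a refutation algorithm is the approach of Daniely, Linial and Shalev-Shwartz [DLS14]. It has given hardness of agnostically learning conjunctions [DS16]. That result concerns approaching the optimal classification error. It does not exclude a constant factor, and it does not address attribute errors, which Winnow handles efficiently. The hardness results of [FGRW12] restrict the hypothesis to be a halfspace. Those of [KRS05] concern the simulation of one algorithm, Winnow over all monomials.

A computational gap in a leading constant is known for group testing, that is, for recovering a disjunction from random examples. There the lower bounds are for low-degree polynomial tests [CGH+22]. Efficient algorithms for conjunctions under the entropic loss, including one whose bound is logarithmic in the number of trials, appear in [VHOB15].

We borrow three further ingredients. The upper bounds use the standard relative entropy analysis of Winnow [Lit91, AW98]. Using a shared symbol to make exactly one set cover an element follows Feige's partition systems [Fei98]. Lemma 2 is a crude form of a result of Austrin and Håstad [AH11].

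**Outline of the paper:** Section 2 gives the model and the hypothesis, and Section 3 the upper bound. Section 4 constructs the hard sequences. Section 5 applies them to attribute errors, and Section 6 to the entropic loss and classification errors. Two probabilistic lemmas are proved in the appendix.

## 2 Preliminaries

It is convenient to give label 1 to points *outside* the target box and label 0 to points inside. The number of *attribute errors* of an example is the least number of coordinates that must be changed to make its label correct. The example is a *classification error* if this number is positive. We write $z$ and $q$ for the totals over a sequence, so $q\le z$. The same terms apply to monotone disjunctions.

Predictions lie in $Y=\{0,1\}$ or $Y=[0,1]$. A *loss function* $\ell$ is a pair of continuous maps $\ell_0,\ell_1:Y\to[0,\infty)$, where $\ell_0$ is strictly increasing, $\ell_1$ is strictly decreasing, and $\ell_0(0)=\ell_1(1)=0$. Prediction $\hat y$ on label $y$ costs $\ell_y(\hat y)$, and $L$ denotes the total loss. We use three examples:

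- the *discrete loss* $|y-\hat y|$ on $\{0,1\}$, which counts mistakes;
- the *absolute loss* $|y-\hat y|$ on $[0,1]$;
- the *square loss* $(y-\hat y)^2$ on $[0,1]$.

The *entropic loss*, with $\ell_1(\hat y)=-\ln\hat y$ and $\ell_0(\hat y)=-\ln(1-\hat y)$, is unbounded and is treated separately.

The right column of the table comes from using each box as an expert. For every $\eta>0$ this gives discrete loss at most $(K+\eta q)/\ln\frac{2}{1+e^{-\eta}}$ and absolute loss at most half as much. It also gives square loss at most $q+K/2$, and entropic loss at most $K$ when $q=0$ [LW94, Vov90, HKW98].

An algorithm is *efficient* if its prediction in trial $t$ is computed from the earlier examples and the current instance by a circuit of size polynomial in $d$, $\log n$ and $t$. The algorithms we construct are uniform.

Our lower bounds for the absolute loss also apply to the expected mistakes of randomized algorithms. On a fixed sequence, that expectation is the absolute loss of the probabilities of predicting 1. By Hoeffding's inequality and a union bound, an average over polynomially many fixed random strings approximates the probability in trial $t$ to within $1/t^2$ on all inputs. This changes the total loss by less than 2.

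We now state the hypothesis. Let $r$ be a power of two and let $\Sigma$ be the group $\mathbf Z_2^{\log_2 r}$. A predicate $P\subseteq\Sigma^H$ is *$\nu$-wise uniform* if some distribution supported on $P$ is uniform on every $\nu$ coordinates. A *random instance* has $N$ variables with values in $\Sigma$ and $N$ independent constraints. Each constraint has a uniformly random *scope* of $H$ distinct variables $i_1,\ldots,i_H$ and a uniformly random *shift* $b\in\Sigma^H$. It requires $(x_{i_1},\ldots,x_{i_H})+b\in P$.

A randomized circuit is an *$\omega$-refuter* if it outputs "refuted" with probability at least $1/2$ on a random instance, and never does so when some assignment violates at most $\omega N$ constraints.

**Hypothesis R:** *For every power of two $r$ there is a $\nu\ge2$ such that, for every $\nu$-wise uniform predicate over $\Sigma$ and every $\omega>0$, no polynomial-size family of circuits consists of $\omega$-refuters for all large $N$.*

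For $r=\nu=2$ and uniform algorithms, this statement is part of the hypothesis of Barak, Kindler and Steurer [BKS13], which generalizes that of Feige [Fei02]. They also discuss larger alphabets. We need larger alphabets and hardness for circuits, but any constant $\nu$ will do. As evidence, the sum-of-squares hierarchy needs degree $\Omega(N)$ to refute such instances, over any fixed alphabet and already for $\nu=2$ [KMOW17].

All our lower bounds have the same quantifiers. We say that a property *can be forced* if there is a constant $n_0$ for which the following holds. For every efficient algorithm there are infinitely many $d$ such that, for each $n$ with $n_0\le n\le2^d$, some sequence of examples and some target in $\mathrm{BOX}_n^d$ have the property.

## 3 Winnow for general losses

For $\eta>0$ and $0\le\lambda\le1$ define
$$g_0(\lambda)=(1-e^{-\eta})\lambda,\qquad g_1(\lambda)=\max_{1\le\alpha\le e^\eta}\big(\ln\alpha-(\alpha-1)\lambda\big).$$
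Thus $g_1(\lambda)=\eta-(e^\eta-1)\lambda$ for $\lambda\le e^{-\eta}$, and $g_1(\lambda)=\lambda-1-\ln\lambda$ for $\lambda\ge e^{-\eta}$. The constant that governs efficient learning is
$$c_\ell(\eta)=\sup_{0<\lambda<1}\ \min_{\hat y\in Y}\ \max\left\{\frac{\ell_0(\hat y)}{g_0(\lambda)},\ \frac{\ell_1(\hat y)}{g_1(\lambda)}\right\}.$$

**Theorem 1:** *For every loss function $\ell$, every $\eta>0$ and every $c>c_\ell(\eta)$, some efficient algorithm satisfies $L\le c(K+\eta z)$ for all sequences and all targets in $\mathrm{BOX}_n^d$.*

**Proof:** Use the $2dn$ virtual variables $[x_i<b]$ and $[x_i>b]$ of [MW95], each with initial weight $1/n$. The complement of the target is the disjunction of a set $C$ of $2d$ of them. The potential
$$\Phi=\sum_j w_j-\sum_{j\in C}(1+\ln w_j)$$
is nonnegative and starts at $K$.

Let $\lambda$ be the total weight of the variables that are on in a trial. From $\lambda$ the algorithm chooses a rational triple $(\hat y,\alpha,\beta)$ with $e^{-\eta}\le\beta\le1\le\alpha\le e^\eta$. It predicts $\hat y$, and then multiplies the weights of these variables by $\beta$ on label 0 and by $\alpha$ on label 1.

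Suppose the trial has $z_t$ attribute errors. On label 0 exactly $z_t$ variables of $C$ are on. On label 1, either some variable of $C$ is on or $z_t\ge1$. Hence $\Phi$ decreases by at least
$$(1-\beta)\lambda-\eta z_t\quad\text{on label 0},\qquad \ln\alpha-(\alpha-1)\lambda-\eta z_t\quad\text{on label 1}.$$
Summing over trials proves the bound, provided that
$$\ell_0(\hat y)\le c(1-\beta)\lambda\quad\text{and}\quad \ell_1(\hat y)\le c\big(\ln\alpha-(\alpha-1)\lambda\big).\tag{1}$$

Finitely many triples suffice for (1). For each $\lambda\in(0,1)$ some $\hat y$ satisfies $\ell_y(\hat y)\le c_\ell(\eta)g_y(\lambda)$ for both $y$. Since $c>c_\ell(\eta)$, one rational triple satisfies (1) on a neighborhood of $\lambda$. By compactness of $Y$, such a $\hat y$ also exists at the two endpoints.

- At $\lambda=0$ it is $\hat y=0$. The first inequality in (1) is then automatic, and the second has slack.
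- At $\lambda=1$ it is $\hat y=1$. With $\alpha=1$ the second inequality is automatic. The first has slack and persists for all larger $\lambda$.

A finite subcover of $[0,1]$ now gives a finite table with rational breakpoints.

Each update multiplies an initial or final segment in each of the $2d$ chains of virtual variables. The balanced trees of [MW95, Appendix] perform these updates and compute $\lambda$ with $O(d\log(t+1))$ arithmetic operations in trial $t$. All numbers have $O(t+\log(dn))$ bits. ∎

The constant is easy to evaluate for our three losses.

**(3.1)** *For the discrete loss and $\eta\le3/4$, $c_\ell(\eta)=(1+e^\eta)/\eta$.* Here $1/c_\ell(\eta)$ is the value at which the increasing function $g_0$ meets the decreasing function $g_1$. They meet at $\lambda=\eta/(e^\eta-e^{-\eta})\le e^{-\eta}$.

**(3.2)** *For the absolute loss, $c_\ell(\eta)=1/\ln(2-e^{-\eta})$.* The inner minimum is $1/(g_0+g_1)$, and the convex function $g_0+g_1$ is stationary at $\lambda=1/(2-e^{-\eta})$.

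**(3.3)** *For the square loss, $c_\ell(\eta)=1/(1-e^{-\eta})$.* The inner minimum is $(\sqrt{g_0}+\sqrt{g_1})^{-2}$, which tends to this value as $\lambda\to1$. It is never larger, because $g_1(\lambda)\ge(1-e^{-\eta})(1-\sqrt\lambda)^2$. For $\lambda\ge e^{-\eta}$ this inequality follows from $-\ln\lambda\ge2(1-\sqrt\lambda)$. On $[0,e^{-\eta}]$ it holds at both endpoints, its left side is linear, and its right side is convex.

## 4 Hard Sequences for Efficient On-line Learning When Dimension is Variable

Fix constants $0<\theta<1$ and $0\le\beta<1<\alpha\le1/\theta$. They play the roles of Winnow's threshold and its two update factors. With $a_0=\beta$, $a_1=\alpha$ and $0\ln0=0$, put
$$\kappa_y=\theta(a_y\ln a_y-a_y+1)>0,\qquad \rho_0=\beta\theta,\qquad\rho_1=1-\alpha\theta .$$
If a sequence has $M_y$ trials with label $y$, its *cost* is $I=\kappa_0M_0+\kappa_1M_1$ and its length is $M=M_0+M_1$. The following theorem is the source of all our lower bounds.

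**Theorem 2:** *Assume Hypothesis R, and let $0<\varepsilon<1/2$. Against algorithms with binary predictions, one can force that every prediction is wrong and that*

*(a) $(1-\varepsilon)K\le I\le K$;*

*(b) $z\le\rho_0M_0+\rho_1M_1+\varepsilon K$;*

*(c) $q\le\varepsilon M_0+\rho_1M_1+\varepsilon K$;*

*(d) $z=0$ if $\rho_0=\rho_1=0$.*

So the adversary has a budget of $K$, and a mistake on label $y$ costs it $\kappa_y$ units of budget and about $\rho_y$ attribute errors. We first prove a version for disjunctions. We then use it repeatedly to narrow down the sides of a box. A *predictor* on $\{0,1\}^v$ is a circuit that maps a history of at most $v$ examples and a new instance to a bit.

**Lemma 1:** *Assume Hypothesis R. Let $0<\delta<1/10$, let $\Delta$ be a sufficiently large integer, and put $m=\lceil e^{(1+2\delta)\Delta}\rceil$. For every polynomial there are infinitely many $N$ with the following property. For $v=2mN$ and every predictor on $\{0,1\}^v$ whose size is bounded by that polynomial in $N$, there are a sequence on which it always errs and a monotone disjunction of at most $(1+\delta)N$ variables such that*
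$$|I-\Delta N|\le\delta\Delta N,\qquad z\le\rho_0M_0+\rho_1M_1+\delta\Delta N,\qquad q\le\delta M_0+\rho_1M_1+\delta\Delta N,$$
*and $z=0$ if $\rho_0=\rho_1=0$.*

The proof uses two facts from the appendix.

**Lemma 2:** *For fixed $\Sigma$ and $\nu$, and $h\ge\nu$, there is a $D=h^{O(1)}$ such that the rows of a uniformly random $D\times h$ matrix over $\Sigma$ form a $\nu$-wise uniform predicate with probability at least $1-2^{-h}$.*

The second fact says that insisting on a mistake barely disturbs a few hidden random positions. For a set $S$ we write $S(j)$ for its indicator and $w(S)=\sum_{j\in S}w(j)$.

**Lemma 3:** *Let $\mu$ be the distribution on subsets of a finite set $V$ that includes each element independently with probability $\sigma\le1/2$. Let $w_1,\ldots,w_B$ be probability vectors on $V$ with entries at most $\xi^3$, where $B\xi^2\le1$ and $16\xi\le\sigma$. Let $E$ be an event with $\mu(E)\ge1/4$ on which $|w_a(S)-\sigma|\le\xi\sigma$ for all $a$.*

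*For $\zeta\in\{0,1\}^B$ define a distribution $Q_\zeta$ on pairs $(S,R')$ as follows. Draw $S$ from $\mu$ conditioned on $E$. Then draw each $R'_a$ independently from $w_a$ conditioned on $S(R'_a)=\zeta_a$. For every $\zeta$, the law of $R'$ is within total variation distance $3B\xi$ of $w_1\times\cdots\times w_B$.*

**Proof of Lemma 1:** We turn any predictor for which no such sequence exists into a refuter.

*Constants.* Choose a power of two $r\ge1/\delta$, and set $\sigma=\theta/r$ and $p_y=a_y\sigma$. Take $r$ large enough that, for both $y$,
$$p_y\ln\frac{p_y}{\sigma}+(1-p_y)\ln\frac{1-p_y}{1-\sigma}\le(1+\delta)\frac{\kappa_y}{r}.\tag{2}$$
This is possible because $r$ times the left side tends to $\kappa_y$. Number the elements of $\Sigma$ as $1,\ldots,r$, and let $\nu$ be given by Hypothesis R. Put
$$T=\left\lceil\frac{r\Delta}{\min(\kappa_0,\kappa_1)}\right\rceil,\qquad h=2T.$$
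Take $D$ from Lemma 2, and put
$$B=rD,\qquad \xi=\frac1{BT\Delta^3},\qquad\gamma=\xi^3 .$$
The numbers $T$, $D$ and $1/\gamma$ are polynomial in $\Delta$, whereas $m$ is exponential in $\Delta$. None of them depends on $N$. In this proof, constants in $O(\cdot)$ depend on neither $\Delta$ nor $N$.

*The predicate.* Let $\mathcal G$ be the set of $D\times h$ matrices whose rows form a $\nu$-wise uniform predicate. The predicate $P$ has one block of $h$ coordinates for each $G\in\mathcal G$, and it requires each block to be a row of its matrix. Taking a product of distributions shows that $P$ is $\nu$-wise uniform.

Given an instance, draw a uniformly random $D\times h$ matrix $G_u$ for each constraint $u$. Select block $G_u$ of that constraint if $G_u\in\mathcal G$, and the first block otherwise. From now on the scope of $u$ means the $h$ variables of the selected block. Subtract the shift of this block from every row of $G_u$, and call the result $F_u$. Its columns are indexed by the scope of $u$.

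If $G_u\in\mathcal G$, every assignment that satisfies constraint $u$ agrees with some row of $F_u$. For a random instance, the selected scope and shift are independent of $G_u$. In that case the matrices $F_u$ are therefore independent, uniform, and independent of the scopes.

*Groups and tokens.* Each constraint $u$ gets a *group* of $m$ Boolean variables. The remaining $mN$ Boolean variables are *private*: a new one is switched on in each trial, and it is off in all other trials.

A group maintains a set of *atoms* and a probability vector $w_u$ on them. Initially the atoms are its $m$ variables and $w_u$ is uniform. The group also has $D$ *tokens*, one for each row of $F_u$, which start on independent uniformly random atoms.

Whenever an atom's weight exceeds $\gamma$, we replace it by $1/\gamma$ dummy atoms that share its weight equally. Each token on it moves independently to a uniformly random one of these. Dummy atoms do not correspond to Boolean variables. Thus all weights are at most $\gamma$ when a trial begins.

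*The schedule.* Each trial involves $r$ groups and charges $\kappa_y/r$ to each of them, where $y$ is its label. A group is *active* while its total charge is below $\Delta$. Go through the CSP variables $i=1,\ldots,N$. While there are $r$ active groups whose scopes contain $i$ and whose column $i$ is unused, hold a trial with the first $r$ of them. This trial uses their columns $i$.

A group takes part in at most $T$ trials. Hence there are at most $NT\le mN$ trials, and $I\le\Delta N+O(N)$. A group that is still active at the end has at least $h-T=T$ unused columns. For each $i$, fewer than $r$ such groups have an unused column $i$. So at most $rN/T=O(N/\Delta)$ groups remain active, and on every run
$$|I-\Delta N|=O(N).\tag{3}$$

*One trial.* Consider a trial for variable $i$ with groups $u_1,\ldots,u_r$. Let $V$ be the set of their atoms, and let $\mu$ be as in Lemma 3. A set $S\subseteq V$ defines the instance in which the Boolean variables in $S$ and the current private variable are on, and all others are off.

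1. Choose the label $y$ so that the predictor errs with probability at least $1/2$ when $S$ is drawn from $\mu$, taking $y=0$ in a tie. Let $E$ be the event that it errs and that $|w_{u_j}(S)-\sigma|\le\xi\sigma$ for all $j$. Each $w_{u_j}(S)$ has variance at most $\sigma\gamma$. By Chebyshev's inequality, $\mu(E)\ge1/2-r\xi/\sigma\ge1/4$.

2. Each token reads the entry in its own row and column $i$. If $y=1$, a token of $u_j$ is *marked* when this entry is the symbol $j$. If $y=0$, it is marked when the entry is the symbol $1$. Each marked token is *hit* independently with probability $a_y\theta$. Let $\zeta\in\{0,1\}^B$ record the hits.

3. Let $R$ be the current positions of the $B$ tokens. Apply Lemma 3, giving each token the vector of its group. It yields a coupling of the product of these vectors with $Q_\zeta$ under which the positions agree with probability at least $1-3B\xi$. Draw $(S,R')$ from this coupling conditioned on $R$, and move the tokens to $R'$. Present the instance defined by $S$, with label $y$.

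4. In each participating group $u$, multiply the weights inside $S$ by $p_y/w_u(S)$ and those outside by $(1-p_y)/(1-w_u(S))$. Then replace any atoms of weight above $\gamma$.

The predictor errs because $S\in E$. After step 3 a token lies in $S$ exactly when it is hit.

*The process on a random instance.* Condition on the scopes and on the sets $S$ chosen so far. We claim that all token positions and all unused columns are then mutually independent, that the columns are uniform, and that a token of group $u$ has law $w_u$. In particular, tokens always lie on atoms of positive weight, so the conditioning in step 3 is defined.

The claim holds initially. The information we condition on determines the groups of the next trial, its label, and $E$. By the claim, the bits $\zeta_a$ are independent with mean $p_y$, and they are independent of $R$. So given $\zeta$, the pair $(S,R')$ has law exactly $Q_\zeta$.

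The law of $S$ under $Q_\zeta$ does not depend on $\zeta$. Hence, given $S$, the bits $\zeta_a$ are still independent with mean $p_y$. The new positions are therefore independent and have the laws computed in step 4. The trial reads no other tokens or columns, and replacing atoms preserves the claim. This completes the induction.

Let $T_{u,y}$ be the number of trials of group $u$ with label $y$. Call $u$ *good* if $G_u\in\mathcal G$ and each of its tokens satisfies the following:

- it stays on its initial atom throughout;
- for both $y$, its number of hits on label $y$ is within $\Delta^{2/3}$ of $p_yT_{u,y}$;
- its number of marks on label 0 is at most $T_{u,0}/r+\Delta^{2/3}$.

We bound the probability that $u$ is not good. The event $G_u\notin\mathcal G$ has probability at most $2^{-h}$. The probability that $R'\ne R$ in some trial of $u$ is at most $3B\xi T=3\Delta^{-3}$.

The label of a trial is chosen before its columns are read. So, given the entire past of the process, a token is marked with probability $1/r$ and hit with probability $p_y$. Since $T=O(\Delta)$, Azuma's inequality bounds the failure probability of each counting condition by $\exp(-\Omega(\Delta^{1/3}))$.

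It remains to consider the replacement of a token's atom. In each of its trials, give the token the score $\ln(p_y/\sigma)$ if it is hit and $\ln\frac{1-p_y}{1-\sigma}$ otherwise. The scores that can occur are $O(1)$ in absolute value. By (2), their conditional means add up to at most $(1+\delta)\Delta+O(1)$. So, except with probability $T\exp(-\Omega(\Delta^{1/3}))$, all partial sums of the scores are at most $(1+\delta)\Delta+O(\Delta^{2/3})$.

Step 4 multiplies the weight of the token's atom by at most $e^{\text{score}}/(1-\xi)$. If step 3 never moves the token, this weight therefore stays below
$$\frac{(1-\xi)^{-T}}{m}\exp\big((1+\delta)\Delta+O(\Delta^{2/3})\big)\le\exp\big(-\delta\Delta+O(\Delta^{2/3})\big)<\gamma ,$$
and the atom is never replaced.

A union bound over the $D$ tokens shows that $u$ is good with probability at least $1-4\Delta^{-3}$. Call a run *successful* if at most $N/\Delta^2$ groups are not good. By Markov's inequality, a run on a random instance is successful with probability at least $1-4/\Delta$.

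*The process on a nearly satisfiable instance.* Consider any successful run on an instance with an assignment $x$ that violates at most $N/\Delta^2$ constraints. Call a group *sound* if it is good and $x$ satisfies its constraint. Call a trial *spoiled* if it involves a group that is not sound. At most $2NT/\Delta^2=O(N/\Delta)$ trials are spoiled.

In each sound group choose a token whose row agrees with $x$. Form the disjunction of the variables on which the chosen tokens lie and the private variables of the spoiled trials with label 1. It has at most $N+O(N/\Delta)$ variables. The variable of a chosen token is on exactly in the trials in which the token is hit. Note also that $\sum_uT_{u,y}=rM_y$.

On label 0, the attribute errors are the hits of chosen tokens. Their number is at most
$$p_0rM_0+N\Delta^{2/3}=\rho_0M_0+N\Delta^{2/3}.$$
In an unspoiled trial with label 0, all $r$ chosen tokens read the same symbol $x_i$, so either all of them are marked or none is. The chosen tokens have at most $M_0+N\Delta^{2/3}$ marks on label 0 in total. Hence there are at most $M_0/r+O(N\Delta^{2/3})$ classification errors on label 0.

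On label 1, the chosen token of $u_j$ is marked only if $x_i=j$. So at most one chosen token is hit in each trial. The number of these trials in which the disjunction is true is therefore at least
$$\sum_{u\text{ sound}}\big(p_1T_{u,1}-\Delta^{2/3}\big)\ge\alpha\theta M_1-O(N\Delta^{2/3}).$$
At most $\rho_1M_1+O(N\Delta^{2/3})$ trials with label 1 remain, and each has one attribute error.

If $\rho_0=\rho_1=0$, there are no hits on label 0, and every marked token is hit on label 1. Each unspoiled trial with label 1 then has a hit chosen token, and each spoiled one is covered by its private variable. So $z=0$. Together with (3), these estimates give all conclusions of the lemma when $\Delta$ is large.

*The refuter.* Suppose a predictor admits no sequence as in the lemma. Run the process, and output "refuted" if the run is successful. By the preceding step, this never happens when some assignment violates at most $N/\Delta^2$ constraints.

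The event $E$ can be found with at most $2^{rm}$ evaluations of the predictor. A group has only finitely many possible states, so all random choices within a trial come from a finite table that does not depend on $N$. We sample to accuracy $O(N^{-2})$ and never produce an outcome of probability zero. This gives a circuit of size polynomial in $N$ and in the size of the predictor, with success probability at least $1-4/\Delta-o(1)\ge1/2$.

The circuit is a $\Delta^{-2}$-refuter. By Hypothesis R, there are infinitely many $N$ for which no refuter of this size exists. ∎

**Proof of Theorem 2:** Apply Lemma 1 with $\delta=\varepsilon/8$ and large $\Delta$. Put $d=\lceil v/\delta\rceil$ and $n_0=\lceil(4m)^{1/\delta}\rceil$.

The target will contain the point whose coordinates all equal $o=\lceil n/2\rceil$. Each of its $2d$ sides is specified by its distance from $o$. For each side the adversary keeps an interval $J$ of possible distances. Initially $J=\{0,\ldots,n'-1\}$, where $n'=\lfloor(n-1)/2\rfloor\ge n/4$. A side is *open* if $|J|\ge m$.

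The adversary plays in epochs. In an epoch it selects $v$ open sides in distinct dimensions, one for each Boolean variable. It splits the interval of each into the set $J^-$ of its $\lceil|J|/m\rceil$ smallest elements and the rest $J^+$. A Boolean instance is translated into a point as follows. For a variable that is on, the coordinate lies at distance $\min J^+$ from $o$ in the direction of the selected side. All other coordinates equal $o$.

With the earlier examples hard-wired, the learning algorithm becomes a predictor on $\{0,1\}^v$. The whole game will have $O(K)$ trials, and $\log_2 n\le d=O(N)$. So one polynomial in $N$ bounds the size of these predictors, for all epochs and all permitted $n$. Let $N$ be any of the infinitely many values that Lemma 1 gives for this polynomial.

The adversary presents the translation of the sequence from the lemma. It then replaces $J$ by $J^-$ for the variables in the disjunction, and by $J^+$ for the other selected sides. For every box that remains possible, an example of this epoch violates exactly those sides whose variables are on and belong to the disjunction. No such box fills the grid, so one changed coordinate suffices to leave it. The numbers of attribute and classification errors are therefore those of the lemma.

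Consider $\Psi=\sum\ln|J|$, summed over all sides. We have $|J^-|\ge|J|/m$ and $|J^+|\ge(1-2/m)|J|$. So an epoch decreases $\Psi$ by at most
$$(1+\delta)N\ln m+\frac{4v}{m}\le(1+5\delta)\Delta N .$$
Initially $\Psi\ge K-2d\ln4$. If no further epoch can begin, fewer than $v$ dimensions have an open side, and so $\Psi\le\delta K+2d\ln m$. Since $n\ge n_0$, by then $\Psi$ has decreased by at least $(1-2\delta)K$. The adversary can therefore play
$$U=\left\lceil\frac{(1-7\delta)K}{\Delta N}\right\rceil$$
epochs. It plays exactly this many and chooses any remaining box as the target.

Since $\Delta N\le v\le\delta K$, we have $(1-7\delta)K\le U\Delta N\le(1-6\delta)K$. Summing the conclusions of Lemma 1 over the epochs gives (a)–(d). ∎

## 5 Learning Boxes with Attribute Errors

We first show that Theorem 1 is optimal for every loss function and every $\eta$.

**Theorem 3:** *Assume Hypothesis R. For every loss function $\ell$, every $\eta>0$ and every $0<c<c_\ell(\eta)$, one can force $L>c(K+\eta z)$.*

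**Proof:** Fix $c'$ with $c<c'<c_\ell(\eta)$. There is a $\theta\in(0,1)$ for which the sets $\{\hat y:\ell_0(\hat y)>c'g_0(\theta)\}$ and $\{\hat y:\ell_1(\hat y)>c'g_1(\theta)\}$ cover $Y$. They are an open final segment and an open initial segment of $Y$. So there is a rational $\tau$ such that the first contains all $\hat y\ge\tau$ and the second contains all $\hat y<\tau$.

Round the predictions of the algorithm to 1 if $\hat y\ge\tau$, and to 0 otherwise. Whenever the rounded algorithm errs on label $y$, the original loses more than $c'g_y(\theta)$.

Apply Theorem 2 to the rounded algorithm, with this $\theta$, with $\beta=e^{-\eta}$, and with $\alpha=\min(e^\eta,1/\theta)$. Then
$$g_y(\theta)=\kappa_y+\eta\rho_y\qquad(y=0,1).$$
For $y=0$ this is direct substitution. For $y=1$ we have $g_1(\theta)=\kappa_1+\rho_1\ln\alpha$, and either $\ln\alpha=\eta$ or $\rho_1=0$. By (a) and (b),
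$$L\ge c'\big(I+\eta(\rho_0M_0+\rho_1M_1)\big)\ge c'\big(K+\eta z-\varepsilon(1+\eta)K\big).$$
This exceeds $c(K+\eta z)$ when $\varepsilon(1+\eta)<1-c/c'$. ∎

An algorithm that is told a bound $Z$ on the noise need not perform well on noisier sequences. Theorem 3 therefore does not directly apply to tuned bounds such as those of [AW98]. The next theorem shows that they are optimal too.

**Theorem 4:** *Let $(a,b)$ be $(2,2\sqrt2)$ for the discrete loss, $(1,2)$ for the absolute loss, and $(1,\sqrt2)$ for the square loss. For every $\varepsilon'>0$ and every sufficiently large integer $A$, the following hold with $Z=AK$.*

*(i) Some efficient algorithm has $L\le az+(b+\varepsilon')\sqrt{ZK}$ whenever $z\le Z$.*

*(ii) Under Hypothesis R, one can force $z\le Z$ and $L\ge az+(b-\varepsilon')\sqrt{ZK}$.*

**Proof:** By (3.1)–(3.3), in all three cases $\eta\,c_\ell(\eta)=a+\frac{b^2}{4a}\eta+O(\eta^2)$. Theorem 1 with $\eta=2a/(b\sqrt A)$ and $c=c_\ell(\eta)+1$ gives $L\le az+b\sqrt{ZK}+O(K)$. This proves (i).

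For (ii) we apply Theorem 2 with $\varepsilon=s$, where $s$ is a small rational number that depends on $A$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $A\to\infty$.

*Discrete loss.* Take $\theta=1/2$, $\alpha=1+s$ and $\beta=1-s$. For both $y$ we have $\kappa_y=(1+O(s))s^2/4$ and $\rho_y=(1-s)/2$. Thus $L=M=(4+O(s))K/s^2$ and $z\le(1-s)M/2+sK$. It follows that
$$z\le(2+O(s))K/s^2,\qquad L-2z\ge(4-O(s))K/s .$$
Choose $s=(1+o(1))\sqrt{2/A}$ so that the first bound is at most $AK$.

*Square loss.* Take $\theta=1-s^3$, $\alpha=1/\theta$ and $\beta=1-s$, and round the predictions at $1-s^2$. Then
$$\kappa_0=(1+O(s))s^2/2,\qquad\kappa_1\le s^6,\qquad\rho_0\le1-s,\qquad\rho_1=0.$$
A trial has loss at least $1-2s^2$ on label 0 and at least $s^4$ on label 1. In both cases the loss is at least $\rho_y+(2-O(s))\kappa_y/s$. Hence
$$z\le M_0+sK\le(2+O(s))K/s^2,\qquad L-z\ge(2-O(s))K/s .$$
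Again choose $s=(1+o(1))\sqrt{2/A}$.

*Absolute loss.* Take $\alpha=1+s$, $\theta=1/\alpha$ and $\beta=1-s$. Then $M=(2+O(s))K/s^2$, $\rho_0=1-2s+O(s^2)$ and $\rho_1=0$.

Here the labels must be balanced, so we round at a moving threshold. Let $\tau_1=0$, and let $\tau_{t+1}=\tau_t+s^2$ after label 0 and $\tau_{t+1}=\tau_t-s^2$ after label 1. The rounded algorithm predicts 1 exactly when $\hat y_t\ge\tau_t$. Since it always errs, $\tau_t$ stays in $[0,1+s^2]$. Thus $|M_0-M_1|\le2/s^2$, which is at most $K$ for large $d$.

Trial $t$ has loss at least $\tau_t$ on label 0 and at least $1-\tau_t$ on label 1. Summing the identity $\tau_{t+1}^2-\tau_t^2=\pm2s^2\tau_t+s^4$ gives
$$L\ge M_1+\sum_{t:\,y_t=0}\tau_t-\sum_{t:\,y_t=1}\tau_t\ge M_1-\frac{s^2M}{2}\ge\frac M2-O(K).$$
Also $z\le\rho_0M_0+sK\le(1/2-s)M+O(K)$. Therefore
$$z\le(1+O(s))K/s^2,\qquad L-z\ge(2-O(s))K/s .$$
Choose $s=(1+o(1))/\sqrt A$. ∎

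For constant $n$ the transformation to virtual variables can be carried out explicitly, and it preserves the attribute errors of our sequences. So Theorems 3 and 4(ii) also hold for $k$-literal monotone disjunctions over $v$ variables, with $K=k\ln(v/k)$, when $v/k$ is a sufficiently large constant integer. In particular they apply in the setting of [AW98].

## 6 The Entropic Loss and Classification Errors

Without noise, the Bayes mixture over all boxes has entropic loss at most $K$, however long the sequence is. For efficient algorithms the length matters.

**Theorem 5:** *Let $\varepsilon'>0$, let $A$ be a sufficiently large integer, and let $L$ be the entropic loss.*

*(i) Some efficient algorithm has $L\le(1+\varepsilon')K\ln A$ on all sequences of at most $AK$ examples that are consistent with a box.*

*(ii) Under Hypothesis R, one can force $L\ge(1-\varepsilon')K\ln A$ with such a sequence.*

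**Proof:** For (i) use the weights and the potential of Theorem 1. On label 0 set the weights of the variables that are on to zero. No variable of $C$ is affected, and $\Phi$ decreases by $\lambda$. Fix a rational $\lambda_0<1$ with $1/\lambda_0<1+\varepsilon'$.

If $\lambda=0$, predict 0, which is correct. If $\lambda>\lambda_0$, predict $1-1/A$, and make no update on label 1. The loss is then at most $(\ln A)\lambda/\lambda_0$ on label 0 and at most $2/A$ on label 1.

Otherwise $\lambda_0^{j+1}<\lambda\le\lambda_0^j$ for some $j\ge1$. Predict $\lambda/2$, and use $\alpha=\lambda_0^{-j}$. On label 0 the loss is at most $\lambda$. On label 1 it is at most $\ln(2/\lambda_0^{j+1})$, while $\Phi$ decreases by at least $\lambda_0^j-1-j\ln\lambda_0$. The ratio of these two quantities is bounded over $j\ge1$ by a constant that depends only on $\lambda_0$.

For large $A$, summing over trials gives $L\le(K\ln A)/\lambda_0+2K$, which proves (i). Every nonzero weight has the form $\lambda_0^{-j}/n$ and is at most 1, so the algorithm is efficient.

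For (ii) apply Theorem 2 with $\theta=1-\sqrt{2/A}$, $\alpha=1/\theta$, $\beta=0$ and $\varepsilon=1/A$. The sequence is consistent with a box by (d). We have $\kappa_0=\theta$ and $1/A\le\kappa_1\le2/A$, so $M\le AK$ by (a).

Round the predictions at $1-2\lceil\ln A\rceil/A$. A trial with label 1 then has loss at least $2(\ln A)/A\ge\kappa_1\ln A$. A trial with label 0 has loss at least $\ln\big(A/(2\lceil\ln A\rceil)\big)\ge(1-o(1))\kappa_0\ln A$. Hence $L\ge(1-o(1))I\ln A$, and (a) completes the proof. ∎

Theorem 3 of [MW95] pays $O(d/R)$ mistakes for each classification error, in time exponential in the parameter $R$. We show that no efficient algorithm can make this factor constant while keeping the term $O(d\log n)$.

**Theorem 6:** *Assume Hypothesis R. For every constant $c$, and for both the discrete and the absolute loss, one can force $L>c(q+K)$. Consequently no efficient algorithm learns unions of two boxes with $O(z+d\log n)$ mistakes.*

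**Proof:** Round the predictions at $1/2$, and apply Theorem 2 with $\theta=\beta=1-s$, $\alpha=1/\theta$ and $\varepsilon=s$. Then $\kappa_0,\kappa_1\le s^2$ and $\rho_1=0$. So $M\ge(1-s)K/s^2$ by (a), and $q\le sM+sK$ by (c). Thus $q+K=O(sM)$, whereas $L\ge M/2$. Take $s$ small.

For the second statement, add a coordinate that equals 1 in all instances. Take the union of the original box, placed where the new coordinate is 1, and the box of all points where it is 2. An example that is wrongly labeled as inside is repaired by changing the new coordinate. An example that is wrongly labeled as outside is repaired by changing one of the original coordinates. So the sequence has at most $q$ attribute errors with respect to this union. ∎

## 7 Conclusions

Under Hypothesis R, the virtual variables of [MW95] suffice for the optimal efficient trade-off between $K$ and the number of attribute errors, for every loss function of Section 2. The same argument marks a limit of the method. The bounds of Vovk's algorithm over all boxes, for the square and entropic losses, cannot be matched by any efficient algorithm, whether or not it simulates his weights.

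Three questions remain. In Theorems 4 and 5 the ratio $A$ is an arbitrarily large constant, and we do not know for which growth rates of $A$ with $d$ the bounds stay optimal. Theorem 6 excludes a constant factor per classification error but does not give its order of growth. Finally, Hypothesis R is applied to a product of all small $\nu$-wise uniform predicates of a given shape, and it would be interesting to obtain the same curve from noisy parity alone.

## Appendix: The proofs of Lemma 2 and Lemma 3

**Proof of Lemma 2:** Let $\chi_1,\ldots,\chi_J$ be the nontrivial characters of $\Sigma^h$ that depend on at most $\nu$ coordinates. They take values $\pm1$, and $J\le(rh)^\nu$. A distribution is uniform on every $\nu$ coordinates exactly when all of them have mean zero.

Write $\langle\cdot\rangle$ for the average over the rows of the matrix. By Hoeffding's inequality, all the averages $\langle\chi_i\rangle$, and all $\langle\chi_i\chi_j\rangle$ with $i\ne j$, have absolute value at most $1/(4J)$, except with probability $2J^2\exp(-D/(32J^2))$. This probability is at most $2^{-h}$ for some $D=h^{O(1)}$.

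In that event the matrix $(\langle\chi_i\chi_j\rangle)$ differs from the identity by at most $1/4$ in the maximum row sum norm. So the system $\sum_j\langle\chi_i\chi_j\rangle c_j=\langle\chi_i\rangle$ has a solution with all $|c_j|\le1/(3J)$. Give each row the weight $1-\sum_jc_j\chi_j(\text{row})\ge2/3$, and normalize. Every $\chi_i$ now has mean zero. ∎

**Proof of Lemma 3:** Let $w=w_1\times\cdots\times w_B$, and let $R$ have law $w$. If $R_1,\ldots,R_a$ are distinct, define
$$f_a=\mu\big(E\mid S(R_1)=\zeta_1,\ldots,S(R_a)=\zeta_a\big).$$
In particular $f_0=\mu(E)\ge1/4$.

On $E$ we have $w_a(S)\le(1+\xi)\sigma$ and $1-w_a(S)\le(1+\xi)(1-\sigma)$. So for a tuple $R$ with distinct entries,
$$Q_\zeta(R'=R)\ge(1+\xi)^{-B}\,w(R)\,\frac{f_B}{f_0}.$$
The total variation distance equals $\sum_R\big(w(R)-Q_\zeta(R'=R)\big)_+$. It is therefore at most
$$\Pr[R\text{ has a repeated entry}]+B\xi+4\,\mathbf E\big[\,|f_B-f_0|\,;\ R\text{ has distinct entries}\big].\tag{4}$$
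The first term is at most $B^2\xi^3\le B\xi$.

For the last term we reveal one position at a time. Fix distinct $R_1,\ldots,R_{a-1}$, and fix the bits of $S$ at these positions according to $\zeta$. The indicator of $E$ becomes a function $f$ of the remaining independent bits. For the remaining positions $j$, the functions
$$\psi_j=\frac{S(j)-\sigma}{\sqrt{\sigma(1-\sigma)}}$$
are orthonormal and bounded by $1/\sqrt\sigma$. Put $\hat f(j)=\mathbf E[f\psi_j]$. Bessel's inequality gives $\sum_j\hat f(j)^2\le1$.

Conditioning on the bit $S(j)$ changes the mean of $f$ by $\hat f(j)\psi_j$. By the Cauchy–Schwarz inequality, the contribution of the choice of $R_a$ is thus at most
$$\frac1{\sqrt\sigma}\sum_jw_a(j)\,|\hat f(j)|\le\frac1{\sqrt\sigma}\Big(\sum_jw_a(j)^2\Big)^{1/2}\le\sqrt{\frac{\xi^3}{\sigma}}\le\frac\xi4 .$$
Summing over $a$ bounds the last term of (4) by $B\xi$. The total is at most $3B\xi$. ∎
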